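# Difference-in-differences under partial interference when clusters are only sampled: sharp thresholds for incremental propensity score policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of each cluster a survey must cover, and how many clusters it needs, to recover the direct and spillover effects of a cluster incremental propensity score (CIPS) policy. Interference within clusters is unrestricted, and nothing is recorded about unsampled members. We assume parallel trends, overlap, bounded outcomes, and covariate–treatment pairs that are i.i.d. across members. As the cluster size $n$ grows, identification has a sharp threshold in the sampled fraction. Above it the identified set shrinks exponentially, and below it the set can fill the whole logical range. For odds multipliers $\delta\in[1/3,3]$, the threshold is twice the variance of the square root of one member's likelihood ratio. When members are sampled independently at rate $f$ and their law is known, we find the exact exponential rate of the minimax risk. The critical number of clusters is $\exp\{nD_f+o(n)\}$. As $\delta\to1$, $D_f$ is asymptotic to the policy's Kullback–Leibler divergence per member times $\operatorname{arcosh}(1/f)/\sqrt{1-f^2}$. The same number of clusters suffices when the propensity score is estimated at a logarithmic rate.

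## 1. Introduction

Difference-in-differences (DID) designs increasingly allow one unit's treatment to affect the outcomes of others in its cluster. The relevant cluster is often a village, a school or a neighborhood, while the data come from a survey that interviews a small part of it. A respondent's outcome then depends on the treatments and covariates of people who are absent from the data. This gap appears in the applications that motivate current methods. Lee, Zeng and Hudgens (2025) study sanitation spillovers using households sampled from census blocks. Li and Matsushita (2026) motivate their DID analysis partly by spillovers among firms and villages, but their survey application uses clusters of at most two people. Both theories require complete clusters.

This paper asks what can be learned from incomplete ones. We use the direct and spillover effects on the treated of Li and Matsushita (2026). These are indexed by a CIPS policy, which multiplies every peer's odds of treatment by $\delta$, and they involve no exposure mapping. One might expect that such effects cannot be recovered without seeing almost the whole cluster. We show that a small fraction is often enough, and we find that fraction exactly. Throughout, outcomes are bounded, and members have i.i.d. covariate–treatment pairs that satisfy overlap.

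There are three main results.

First, suppose that the survey records $k$ of the $n$ members of each cluster. We give an explicit threshold $f^*(\delta)$. If $k/n$ stays above it, the identified set has exponentially small width. If $k/n$ stays below it, infinitely many clusters can leave the effect essentially unrestricted. The transition occurs within $O(\sqrt n)$ respondents. The threshold does not move if spillovers are monotone and each peer has influence at most $1/n$. It is below $6\%$ for every $\delta\in[1/2,2]$, whatever the propensity score. In contrast, the spillover measured against an entirely untreated cluster has threshold $100\%$ once half the population is treated.

Second, suppose that members are sampled independently at rate $f$ and that their law is known. We find the exact exponential rate of the minimax risk. It is given by a variational problem for a single member, which also determines the critical number of clusters, $\exp\{nD_f+o(n)\}$. This number remains sufficient if the propensity score is estimated with error $o_p(1/\log M)$ from $M$ clusters.

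Third, we evaluate $D_f$. Let $\mathrm{KL}$ be the policy's Kullback–Leibler divergence per member. Then
$$
\frac{D_f}{\mathrm{KL}}\longrightarrow\frac{\operatorname{arcosh}(1/f)}{\sqrt{1-f^2}}\qquad(\delta\to1).
$$
This factor grows like $\log(2/f)$ as $f$ decreases. The corresponding factor for the second moment of unbiased weights is $2/f$.

The paper draws on two literatures. The first is on policy effects under interference. Kennedy (2019) introduced incremental interventions, and Lee et al. (2025) extended them to clusters. Park and Kang (2022), Lee et al. (2025) and Li and Matsushita (2026) give efficiency theory for complete clusters of bounded size. Recent work on inference without exposure mappings (He and Tchetgen Tchetgen, 2026) and on minimax network experiments (Kandiros, Harshaw and Sävje, 2026) addresses settings in which the relevant assignments are observed. Missing peers have mainly been studied through parametric models (Ammermueller and Pischke, 2009; Sojourner, 2013; Chandrasekhar and Lewis, 2016). We know of no earlier sharp threshold for sampled clusters with an unrestricted response.

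The second is on estimation from indirect observations. For complete data, the Kullback–Leibler threshold is that of Chatterjee and Diaconis (2018) for importance sampling. Our reduction of minimax risk to a convex program follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The use of maximum principles for erased coordinates comes from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). The link between low-degree approximation and indistinguishability from few coordinates is standard in complexity theory (Bogdanov et al., 2016). We add two ingredients. A quadratic path of likelihood ratios and a random Blaschke product give matching identification bounds. Calderón's (1964) duality theorem reduces the risk exponent to one member.

Section 2 describes the model. Section 3 treats identification, and Section 4 treats minimax risk and estimation. Section 5 gives numerical values, and Section 6 concludes. Notation and proofs are in the appendices.

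## 2. Set-up

### 2.1. Data structure

There are $M$ i.i.d. clusters of known size $n\ge2$. We usually omit the cluster index. Member $j$ has covariates $X_j$, a second-period treatment $A_j\in\{0,1\}$, and outcomes $Y_{j1},Y_{j2}$. Write $W_j=(X_j,A_j)$ and $\Delta Y_j=Y_{j2}-Y_{j1}$. The symbols $X$, $A$ and $W$ without subscripts denote the cluster vectors, or one generic member when only one is involved.

The survey draws a set $T\subseteq\{1,\dots,n\}$, independently of everything else, and records
$$
O=\bigl(T,\ (W_j,\Delta Y_j)_{j\in T}\bigr).
$$
Under a *fixed take*, $T$ is a uniformly random set of size $k\ge1$. Under *independent sampling*, each member enters $T$ independently with probability $f\in(0,1]$.

### 2.2. Potential outcomes and the CIPS policy

The potential outcome $Y_{jt}(a_j,a_{-j})$ may depend on every treatment in the cluster. Let $q(x)=\Pr(A_j=1\mid X_j=x)$ and $p=E\,q(X_j)$. The CIPS policy treats peers independently with probabilities $q_\delta=\delta q/(1-q+\delta q)$. Denote the resulting law of peer treatments by $\pi_\delta(a_{-j}\mid X)$. For one member, the likelihood ratio of the policy is
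$$
\ell(W)=\frac{\delta^{A}}{1-q(X)+\delta q(X)} .
$$
We allow $\delta=0$, with $0^0=1$. This policy leaves all peers untreated.

### 2.3. The causal estimands

Following Li and Matsushita (2026), define
$$
\begin{aligned}
\Delta_j^{DATT}(a_{-j},x)&=E[Y_{j2}(1,a_{-j})-Y_{j2}(0,a_{-j})\mid A=(1,a_{-j}),X=x],\\
\Delta_j^{SATT}(a_{-j},x)&=E[Y_{j2}(0,a_{-j})-Y_{j2}(\mathbf 0)\mid A=(1,a_{-j}),X=x].
\end{aligned}
$$
The direct and spillover effects on the treated are
$$
\tau^\bullet(\delta)=\frac1n\sum_{j=1}^n\sum_{a_{-j}}E\bigl[\pi_\delta(a_{-j}\mid X)\,\Delta_j^\bullet(a_{-j},X)\mid A_j=1\bigr],\qquad \bullet\in\{DATT,SATT\}.
$$
The policy acts on all peers, whether or not they are interviewed.

### 2.4. Relation to the literature

Our assignment model is narrower than that of Li and Matsushita (2026). They also take treatments to be conditionally independent, but they allow dependent covariates and a propensity score that depends on the whole cluster. We take members to be independent, so that the propensity score can be learned from respondents. As in their paper, outcomes may depend on all treatments and covariates and may be arbitrarily dependent within a cluster. Unlike them, we neither observe the whole cluster nor bound its size.

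## 3. Identification

**Assumption 1.**

1. (Consistency and no anticipation) $Y_{jt}=Y_{jt}(A)$, and $Y_{j1}(a)$ does not depend on $a$.
2. (Parallel trends) Given $X$, for every $j$ and $a_{-j}$, the mean of $Y_{j2}(0,a_{-j})-Y_{j1}$ is the same on $\{A=(1,a_{-j})\}$ and on $\{A=(0,a_{-j})\}$. The mean of $Y_{j2}(\mathbf 0)-Y_{j1}$ is the same on $\{A=(1,a_{-j})\}$ and on $\{A=\mathbf 0\}$.
3. (Independent members) $W_1,\dots,W_n$ are i.i.d. from a law $P$ that does not depend on $n$.
4. (Overlap) $c\le q\le1-c$ for some $c>0$.
5. (Boundedness) $|\Delta Y_j|\le1$.

An *outcome law* is any conditional law of $(\Delta Y_j)_{j\le n}$ on $[-1,1]^n$ given $W$. Every outcome law is compatible with Assumption 1: set $Y_{j1}=0$ and draw the potential outcomes independently of $A$ given $X$.

Define
$$
u^D(W)=\frac{A-q(X)}{p\{1-q(X)\}},\qquad u^S(W)=\frac{(1-A)q(X)}{p\{1-q(X)\}},
$$
$$
\mu^{\bullet}(\delta)=\frac1n\sum_{j=1}^nE\Bigl[u^\bullet(W_j)\,\Delta Y_j\prod_{l\ne j}\ell(W_l)\Bigr],\qquad\bullet\in\{D,S\}. \tag{1}
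$$
The next statement rewrites Proposition 1 of Li and Matsushita (2026).

**Proposition 1.** *Under Assumption 1, $\tau^{DATT}(\delta)=\mu^D(\delta)$ and $\tau^{SATT}(\delta)=\mu^S(\delta)-\mu^S(0)$.*

From now on, the *target* $\mu$ is either $\mu^D(\delta)$ with $\delta>0$ or $\mu^S(\delta)$ with $\delta\ge0$, and $u$ is its weight. Its logical range is $[-\|u\|_1,\|u\|_1]$, where $\|u^D\|_1=2$ and $\|u^S\|_1=1$.

The quantity $\mu^S(1)$ needs no data on peers. Results for $\mu^S(\delta)$ therefore describe the spillover of the policy relative to the status quo, $\tau^{SATT}(\delta)-\tau^{SATT}(1)$. The case $\delta=0$ describes $\tau^{SATT}(1)$ itself.

Under a fixed take, $P$ is identified. We measure the remaining ambiguity by the worst-case half-width of the identified set,
$$
w_{n,k}=\tfrac12\sup|\mu-\mu'|,
$$
where the supremum is over pairs of outcome laws that give the same law of $O$.

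To define the threshold, suppose first that $P(\ell>0)>1/2$. This holds for every $\delta>0$. Let $\gamma$ solve $E\min\{2,\gamma\sqrt\ell\}=1$, and put
$$
\xi=\min\{2,\gamma\sqrt\ell\}-1,\qquad f^*(\delta)=1-\frac{1-E\xi^2}{\gamma^2}. \tag{2}
$$
The only remaining case is $\delta=0$ with $p\ge1/2$, and there we put $f^*(0)=1$.

**Theorem 1 (Identification threshold).** *Suppose that Assumption 1 holds and the survey has fixed take $k$. Write $f^*=f^*(\delta)$.*

*(i) If $k\ge nf^*$, then*
$$
w_{n,k}\le\|u\|_1\exp\Bigl\{-\frac{(k-nf^*)^2}{2n}\Bigr\}.
$$

*(ii) If $k<nf^*$, then, with $C$ depending only on $c$ and $\delta$,*
$$
w_{n,k}\ge\|u\|_1\Bigl\{1-\frac{48\,n}{(nf^*-k)^2}\Bigr\}-\frac{C}{\sqrt n}.
$$

*(iii) If $1/3\le\delta\le3$, then*
$$
f^*=2\operatorname{Var}\sqrt{\ell(W)}\le2\Bigl(\frac{\sqrt\delta-1}{\sqrt\delta+1}\Bigr)^2 .
$$

Thus, if $k/n\to f$, the half-width tends to zero for $f>f^*$ and to its largest possible value for $f<f^*$. For a constant propensity score,
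$$
f^*(\delta)=\frac{2q(1-q)(\sqrt\delta-1)^2}{1-q+\delta q}\quad(1/3\le\delta\le3),\qquad f^*(0)=\min\{2q,1\}. \tag{3}
$$
At $q=1/2$, half of this threshold is the quantity that locates the extreme zeros of Krawtchouk polynomials in McEliece et al. (1977).

Failure below the threshold does not require irregular interference.

**Proposition 2 (Weak monotone spillovers).** *In the setting of Theorem 1, let $\delta>0$ and $k/n\to f<f^*$. Restrict the outcome laws so that $E[\Delta Y_j\mid W]$ is nondecreasing in each peer's treatment and changes by at most $1/n$ when one peer's $W_l$ changes. Then $\liminf w_{n,k}>0$ still holds. If $q$ is constant, one may also require that $E[\Delta Y_j\mid W]$ depend only on $A_j$ and the share of treated peers.*

**Example 1 (A linear model).** Applying (1) to the respondents as though they formed the whole cluster evaluates a policy that shifts only the sampled peers. Suppose that
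$$
E[\Delta Y_j\mid W]=\beta_0+\beta^DA_j+\beta^S\sum_{l\ne j}A_l .
$$
Then $\mu^S(\delta)-\mu^S(1)=(n-1)\beta^SE(q_\delta-q)$, and the respondent-only formula returns $(k-1)\beta^SE(q_\delta-q)$. Rescaling removes the error whenever $k\ge2$. Theorem 1 shows that approximate recovery is possible without linearity above $f^*$. Proposition 2 shows that, below $f^*$, monotonicity and weak influence cannot replace linearity.

## 4. Minimax efficiency

We now consider independent sampling and ask how many clusters are needed. Take $P$ as known, and define
$$
\mathcal R_{n,M}=\inf_{\hat\mu}\ \sup_{\text{outcome laws}}E|\hat\mu-\mu| .
$$
For a complex-valued function $\phi$ of one member, set
$$
\|\phi\|_f^2=|E\phi|^2+f^{-1}\operatorname{Var}\phi .
$$
This is the second moment of the unbiased weight $E\phi+f^{-1}\mathbf 1\{j\in T\}\{\phi(W_j)-E\phi\}$. The bias of a weight is measured in $L^1(P)$, and its noise is measured by $\|\cdot\|_f$. The answer interpolates between these two norms.

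For $0<\theta<1$, let
$$
\Lambda_f(\theta)=\inf\Bigl\{(1-\theta)\log\sup_{y\in\mathbb R}\|\phi_{iy}\|_1+\theta\log\sup_{y\in\mathbb R}\|\phi_{1+iy}\|_f\ :\ \phi_\theta=\ell\Bigr\}. \tag{4}
$$
Here $z\mapsto\phi_z$ ranges over bounded continuous $L^1(P)$-valued maps on $0\le\operatorname{Re}z\le1$ that are holomorphic inside, and bounded and continuous in $L^2(P)$ on the right edge. Equivalently, $e^{\Lambda_f(\theta)}$ is the norm of $\ell$ in Calderón's complex interpolation space. Define
$$
D_f=\inf_{0<\theta<1}\frac{2\Lambda_f(\theta)}{\theta}.
$$
Neither quantity depends on $n$ or $M$.

**Theorem 2 (Exact risk exponent).** *Suppose that Assumption 1 holds, $P$ is known, and sampling is independent with fixed rate $f$. Fix $\delta$, and let $n\to\infty$ with $n^{-1}\log M\to r\in(0,\infty)$. Then*
$$
-\frac1n\log\mathcal R_{n,M}\longrightarrow\sup_{0<\theta<1}\Bigl\{\frac{\theta r}{2}-\Lambda_f(\theta)\Bigr\}.
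$$
*If $r>D_f$, the risk vanishes exponentially. If $r<D_f$, then $\liminf\mathcal R_{n,M}>0$.*

Write $\mathrm{KL}=E[\ell\log\ell]$ and $\Phi(f)=\operatorname{arcosh}(1/f)/\sqrt{1-f^2}$.

**Theorem 3 (The cost of sampling).** *Under Assumption 1:*

*(i) $D_1=\mathrm{KL}$.*

*(ii) For fixed $f\in(0,1)$, $D_f/\mathrm{KL}\to\Phi(f)$ as $\delta\to1$.*

*(iii) For fixed $\delta$, $D_f=f^*(\delta)\log(1/f)+O(1)$ as $f\to0$.*

Part (iii) ties the two designs together. When $f$ is very small, the informative clusters are the rare ones in which about $nf^*$ members happen to be interviewed.

For policies close to the status quo, part (ii) also holds under a fixed take.

**Corollary 1 (Fixed take).** *Suppose that Assumption 1 holds and $P$ is known. Fix $f,\epsilon\in(0,1)$. For every $\delta\ne1$ sufficiently close to $1$, the following holds under a fixed take with $k/n\to f$ and $n^{-1}\log M\to r\in(0,\infty)$. The minimax risk tends to zero if $r\ge(1+\epsilon)\Phi(f)\mathrm{KL}$. It stays bounded away from zero if $r\le(1-\epsilon)\Phi(f)\mathrm{KL}$.*

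**Remark 1 (Unbiased weighting).** The product $\prod_{l\in T\setminus\{j\}}[1+\{\ell(W_l)-1\}/f]$ is an unbiased substitute for the peer weight in (1). Its second moment is $(1+f^{-1}\operatorname{Var}\ell)^{n-1}$. As $\delta\to1$, the exponent per peer is asymptotic to $(2/f)\mathrm{KL}$, against $\Phi(f)\mathrm{KL}$ for the minimax threshold.

### 4.1. Estimation and asymptotic properties

For a function $h$ of several members, let $h=\sum_Sh_S$ be its Hoeffding decomposition. Thus $h_S$ depends on the members in $S$ and has mean zero in each of them. Extend the norm by
$$
\|h\|_f^2=\sum_Sf^{-|S|}\|h_S\|_2^2 ,
$$
and define
$$
K_n(\varepsilon)=\inf_{h\in L^2(P^n)}\bigl\{\|\ell^{\otimes n}-h\|_1+\varepsilon\|h\|_f\bigr\}. \tag{5}
$$
Choose a real function $h$ of the $n-1$ peers that attains $K_{n-1}(M^{-1/2})$ within a factor of two. The estimator is
$$
\hat\mu=\frac1M\sum_{i=1}^M\frac1{nf}\sum_{j\in T_i}u(W_{ij})\,\Delta Y_{ij}\sum_{S\subseteq T_i\setminus\{j\}}f^{-|S|}h_S(W_{iS}), \tag{6}
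$$
where the peers of $j$ fill the arguments of $h$ in order. It attains the exponent in Theorem 2. Expansions of weights by interaction order are also used by Cortez-Rodriguez, Eichhorn and Yu (2023), who assume a response of low degree. No such assumption is made here.

When $P$ is unknown, split the clusters into three equal parts.

1. From the covariates and treatments of the first part, fit $\hat q$ with values in $[c,1-c]$. Round it to a grid of mesh $n^{-2}$ in that interval.
2. From the second part, take the first respondent of each nonempty cluster. Form the empirical law $\hat\pi$ of $V=(\hat q(X),A)$.
3. Solve (5) under $\hat\pi$, with plug-in weights $\hat\ell$ and $\hat u$ and with $M'=\lfloor M/n^4\rfloor$ in place of $M$. Evaluate (6) on $M'$ clusters of the third part.

**Theorem 4 (Estimated propensity score).** *In the setting of Theorem 2, let $P$ be unknown and $r>D_f$. If $\|\hat q-q\|_1=o_p(1/\log M)$, the three-step estimator is consistent, uniformly over outcome laws.*

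Theorem 4 concerns the consistency threshold only. It does not claim the exponent of Theorem 2 for unknown $P$.

## 5. Illustration: pension take-up

Li and Matsushita (2026) report pension receipt of $69.5\%$ and consider $\delta\in[1/2,2]$. To indicate magnitudes, consider a large cluster with independent take-up at the constant rate $q=0.695$. The figures below evaluate our formulas and are not a reanalysis of their data. Equation (3) gives:

| $\delta$ | 0 | 0.5 | 0.8 | 1.25 | 2 |
|---|---|---|---|---|---|
| $f^*(\delta)$ | 1 | 0.056 | 0.0055 | 0.0050 | 0.043 |

The two ways of reporting spillovers therefore differ greatly. The effect of doubling the odds of take-up is approximately identified by a $5\%$ sample of very large clusters. With $n=200$ and $k=30$, bound (9) below gives it a half-width under $3\times10^{-4}$. For $\tau^{SATT}(1)$, no fixed fraction below one suffices.

The cost in clusters, for policies near the status quo, is summarized by the following multiples of $\mathrm{KL}$:

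| $f$ | 0.5 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|
| Minimax threshold, $\Phi(f)$ | 1.52 | 2.34 | 3.01 | 3.69 |
| Second moment of unbiased weights, $2/f$ | 4 | 10 | 20 | 40 |

## 6. Discussion

For independent members, we have located the sampled fraction at which CIPS effects become asymptotically identified. Under independent sampling, we have also found the exact exponential rate at which they can be estimated. The results favor reporting survey-based spillovers relative to the status quo. They also show that identification can be much cheaper than estimation: for a fixed $\delta\neq1$, the required number of clusters is exponential in $n$ even with a census.

Three questions remain open. The exact risk exponent under a fixed take is unknown, since Corollary 1 gives only the threshold near $\delta=1$. We have no closed form for $D_f$ outside the cases in Theorem 3. Finally, the proofs use independence across members throughout, and latent cluster effects or strategic take-up may change the thresholds.

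## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $M,\ n,\ k,\ f$ | Number of clusters, cluster size, fixed take, sampling rate |
| $E,\ E_Q$ | Expectation with members i.i.d. from $P$, and from $Q=\ell P$ |
| $\phi^{\otimes n}$ | $\prod_{l\le n}\phi(W_l)$ |
| $\mu,\ u$ | Target and its focal weight, as in (1) |
| $\gamma,\ \xi,\ f^*$ | Quantities in (2) |
| $\Lambda_f,\ D_f,\ K_n$ | Interpolation exponent (4), threshold, and program (5) |
| $C$ | A constant free of $n$, $k$ and $M$, which may change between lines |

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Let $m_j(a,X)=E[\Delta Y_j\mid A=a,X]$. Parts 1 and 2 of Assumption 1 give
$$
\Delta_j^{DATT}=m_j((1,a_{-j}),X)-m_j((0,a_{-j}),X),\qquad \Delta_j^{SATT}=m_j((0,a_{-j}),X)-m_j(\mathbf 0,X).
$$
Conditioning on $A_j=1$ weights the covariate law by $q(X_j)/p$. In (1), the product over peers changes their conditional treatment law to $\pi_\delta$. Averaging over $A_j$ gives weights $\pm q(X_j)/p$ to the two values of $a_j$ for $u^D$. It gives weight $q(X_j)/p$ to $a_j=0$ for $u^S$. Finally, $\pi_0$ is the point mass at zero. ∎

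### B.2. Proof of Theorem 1

When $P(\ell>0)>1/2$, put $\lambda=\gamma^2\ell-(1+\xi)^2$. Then $|\xi|\le1$, $E\xi=0$ and $\lambda\ge0$. Also $\lambda=0$ wherever $\xi<1$. Taking expectations gives
$$
\gamma^2=1+E\lambda+E\xi^2,\qquad f^*=\frac{E\lambda+2E\xi^2}{\gamma^2}.
$$
Let $J$ take the values $0,1,2$ with probabilities $\gamma^{-2}(1,E\lambda,E\xi^2)$. Then $EJ=f^*$.

In the remaining case, which we call degenerate, part (i) is trivial. There we set $\xi=1$ on $\{\ell>0\}$, and elsewhere we let $\xi$ be the constant in $[-1,0)$ that makes $E\xi=0$.

**Step 1: proof of (i).** For complex $w$, define
$$
\varphi_w=\gamma^{-2}\{(1+\xi w)^2+\lambda w\}. \tag{7}
$$
Then $\varphi_1=\ell$, and $\varphi_0$ is constant. Since $E\xi=0$, for $|w|=R$ we have
$$
\|\varphi_w\|_1\le\gamma^{-2}(1+R^2E\xi^2+R\,E\lambda)=ER^J. \tag{8}
$$

Take two observationally equivalent outcome laws, with regressions $m_j$ and $m_j'$. Then $E[m_j-m_j'\mid W_T]=0$ for every $k$-set $T$ containing $j$. Put
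$$
b_j=\tfrac12E\bigl[u(W_j)(m_j-m_j')\mid W_{-j}\bigr].
$$
This function is bounded by $\|u\|_1$. It is orthogonal to every function of at most $k-1$ peers.

Consider the polynomial $G_j(w)=E[b_j\prod_{l\ne j}\varphi_w(W_l)]$. The coefficient of $w^i$ in the product is a sum of functions of at most $i$ peers. Hence $G_j$ vanishes to order $k$ at zero. Apply the maximum principle to $G_j(w)/w^k$ and use (8). For every $R\ge1$, this gives $|G_j(1)|\le\|u\|_1R^{-k}(ER^J)^{n-1}$. Because $(\mu-\mu')/2=n^{-1}\sum_jG_j(1)$,
$$
w_{n,k}\le\|u\|_1\inf_{R\ge1}R^{-k}(ER^J)^n. \tag{9}
$$
Hoeffding's lemma gives $Ee^{tJ}\le e^{tf^*+t^2/2}$. Taking $R=e^t$ with $t=k/n-f^*$ proves (i).

**Step 2: a bounded function that no sample detects.** For $|\omega|\le1$, let
$$
g_\omega(W)=\frac{\omega+\xi(W)}{1+\xi(W)\,\omega}, \tag{10}
$$
with $g_\omega=\xi$ when $|\xi|=1$. Then $|g_\omega|\le1$ and $g_0=\xi$. For each $W$, the Taylor series in $\omega$ converges absolutely on the closed disc. Write
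$$
\prod_{l=1}^ng_\omega(W_l)=\sum_{m\ge0}c_m(W)\,\omega^m .
$$
Each term of $c_m$ is a product in which at least $n-m$ members contribute the mean-zero factor $\xi(W_l)$. If $m<n-k$, every set of $k$ members misses one of these factors. Therefore
$$
E[c_m\mid W_T]=0\qquad\text{for }|T|\le k\text{ and }m<n-k. \tag{11}
$$

Let $\nu=1-f^*$ and $d=nf^*-k>0$. Let $\kappa$ be the probability density on $\mathbb R$ proportional to $\{\sin(ds/4)/s\}^4$. Its Fourier transform vanishes outside $(-d,d)$, and its second moment is $12/d^2$. Define
$$
b(W)=\operatorname{Re}\int\kappa(s)\,e^{-in\nu s}\prod_{l=1}^ng_{e^{is}}(W_l)\,\mathrm ds . \tag{12}
$$
Then $|b|\le1$. Only coefficients with $m<n\nu+d=n-k$ contribute to (12). By (11), $E[b\mid W_T]=0$ whenever $|T|\le k$.

**Step 3: its mean under the policy.** Let $\psi(\omega)=E_Qg_\omega$. We claim that
$$
|\psi(\omega)-1-\nu(\omega-1)|\le3|\omega-1|^2\qquad(|\omega|\le1). \tag{13}
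$$
In the degenerate case, $\psi=1$ and $\nu=0$. Otherwise $\xi>-1$ almost surely under $Q$. Where $\xi=1$ we have $g_\omega=1$. Where $|\xi|<1$,
$$
g_\omega=1+\frac{1-\xi}{1+\xi}(\omega-1)-\frac{\xi(1-\xi)}{(1+\xi)(1+\xi\omega)}(\omega-1)^2 .
$$
On $\{\xi<1\}$ we have $\ell=(1+\xi)^2/\gamma^2$. Hence
$$
E_Q\frac{1-\xi}{1+\xi}=\frac{1-E\xi^2}{\gamma^2}=\nu .
$$
Since $|1+\xi\omega|\ge1-|\xi|$, the coefficient of $(\omega-1)^2$ has modulus at most $1/2$ when $\xi\ge0$. It has modulus at most $2/(1+\xi)^2$ when $\xi<0$. Its $Q$-mean modulus is thus at most $1/2+2/\gamma^2\le3$, which proves (13).

Also $|1+\nu(e^{is}-1)-e^{i\nu s}|\le s^2$. As $|\psi|\le1$, it follows that $|\psi(e^{is})^n-e^{in\nu s}|\le4ns^2$. Integrating against $\kappa$ gives
$$
E_Qb\ge1-48n/d^2. \tag{14}
$$

**Step 4: proof of (ii).** For any $b$ with $|b|\le1$, define a *common-shock* outcome law. Draw one $B\in\{-1,1\}$ per cluster with $E[B\mid W]=b(W)$, and set $\Delta Y_j=B\operatorname{sgn}u(W_j)$. The data are a function of $(T,W_T,B)$. Their entire law therefore depends on $b$ only through the functions $E[b\mid W_T]$.

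For each target, $|u|\le C\ell$. The ratios $|u(W_j)|/\ell(W_j)$ are thus bounded and i.i.d. under $Q$, with mean $\|u\|_1$. Consequently, uniformly in $b$,
$$
\mu=E_Q\Bigl[b\cdot\frac1n\sum_j\frac{|u(W_j)|}{\ell(W_j)}\Bigr]=\|u\|_1E_Qb+O(n^{-1/2}). \tag{15}
$$
With $b$ from (12), the laws built from $b$ and $-b$ are observationally equivalent. Equations (14) and (15) prove (ii).

**Step 5: proof of (iii).** Direct calculation gives
$$
\{E[\sqrt\ell\mid X]\}^2=1-\frac{q(1-q)(\sqrt\delta-1)^2}{1-q+\delta q}\ge1-\Bigl(\frac{\sqrt\delta-1}{\sqrt\delta+1}\Bigr)^2,
$$
because $1/q+\delta/(1-q)\ge(1+\sqrt\delta)^2$. The same lower bound holds for $\rho^2$, where $\rho=E\sqrt\ell$. For $1/3\le\delta\le3$ it gives $4\rho^2>3\ge\ell$. The minimum in (2) therefore does not bind. Hence $\gamma=1/\rho$, $E\xi^2=\rho^{-2}-1$, and $f^*=2(1-\rho^2)$.

The same computation applies at $\delta=0$ for constant $q<1/2$, where $\rho^2=1-q$. This gives (3). ∎

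### B.3. Proof of Proposition 2

For $\delta>0$, $\xi$ is bounded away from $-1$. The identity $g_\omega-1=(1-\xi)(\omega-1)/(1+\xi\omega)$ then gives $|g_{e^{is}}-1|\le C|s|$. By (12), changing one member changes $b$ by at most $C/d$.

Here $d/n\to f^*-f>0$. We can therefore fix $\eta\in(0,1/2]$ such that, for large $n$, one member changes $\eta b$ by at most $1/(2n)$. Draw a common shock with
$$
E[B\mid W]=\frac1{2n}\sum_lA_l\pm\eta\,b(W).
$$
Set $\Delta Y_j=A_jB$ for the direct target and $\Delta Y_j=B$ for the spillover target.

Both signs satisfy the stated restrictions, and they are observationally equivalent. Since $E[u^DA]=Eu^S=1$, the argument for (15) shows that their targets differ by $2\eta+o(1)$. If $q$ is constant, $\xi$ depends only on $A$. Then $b$ depends only on $\sum_lA_l$. ∎

### B.4. Proof of Theorem 2

Write $\Lambda=\Lambda_f$ and $L=\ell^{\otimes n}$. The dual of $\|\cdot\|_f$ under the pairing $E[hb]$ is given by
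$$
\|b\|_*^2=\sum_Sf^{|S|}\|b_S\|_2^2=E\bigl|E[b\mid T,W_T]\bigr|^2 . \tag{16}
$$
The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_f$ and $\|\cdot\|_*$ are all multiplicative on products of functions of disjoint sets of members.

The dual of a sum of two normed spaces is the intersection of their duals, provided that the intersection of the spaces is dense in both (Bergh and Löfström, 1976, Theorem 2.7.1). Hence
$$
K_n(\varepsilon)=\sup\{E_Qb:\ \|b\|_\infty\le1,\ \|b\|_*\le\varepsilon\}, \tag{17}
$$
where $b$ may be taken real. The proof uses two lemmas.

**Lemma 1 (Reduction to the program).** *With $\varepsilon=M^{-1/2}$,*
$$
C^{-1}\max\bigl\{K_{n-1}(\varepsilon)/n,\ K_n(\varepsilon)-Cn^{-1/2}\bigr\}\le\mathcal R_{n,M}\le CK_{n-1}(\varepsilon).
$$

*Proof.* Averaging over $T$ shows that (6) has mean $n^{-1}\sum_jE[u(W_j)\Delta Y_j\,h(W_{-j})]$. Its bias is therefore at most $\|u\|_1\|\ell^{\otimes(n-1)}-h\|_1$. By orthogonality, the innermost sum in (6) has second moment $\|h\|_f^2$. Minkowski's inequality then bounds the standard deviation by $f^{-1/2}\|u\|_\infty\,\varepsilon\|h\|_f$. This proves the upper bound.

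For the lower bound, take $b$ feasible in (17). Compare the common-shock laws built from $b$ and from $0$. By (16), the chi-square divergence between the laws of $(T,W_T,B)$ is $\|b\|_*^2\le1/M$. The two samples of $M$ clusters thus have Kullback–Leibler divergence at most $1$, and total variation distance at most $1/\sqrt2$. Le Cam's two-point inequality and (15) give the second term in the maximum.

For the first term, let $b$ be a feasible function of members $2,\dots,n$. Give the common-shock outcome to member $1$ only, and set all other outcomes to zero. The divergence bound is unchanged, and the target is exactly $\|u\|_1E_Qb/n$. ∎

**Lemma 2 (Reduction to one member).** *Let $0<\theta<1$.*

*(a) $K_n(\varepsilon)\le\varepsilon^\theta e^{n\Lambda(\theta)}$.*

*(b) If $L=\sum_jh_j$ is a finite sum in $L^2(P^n)$, then $e^{n\Lambda(\theta)}\le\sum_j\|h_j\|_1^{1-\theta}\|h_j\|_f^\theta$.*

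*Proof.* For (a), take $b$ feasible in (17) and $\phi_z$ feasible in (4). Apply the three-lines theorem to $z\mapsto E[b\,\phi_z^{\otimes n}]$, and optimize over both.

For (b), we use Calderón's duality theorem (Bergh and Löfström, 1976, Corollary 4.5.2). It states that $[B_0,B_1]_\theta^*=[B_0^*,B_1^*]_\theta$ with equal norms, for a Banach couple whose intersection is dense in both spaces and in which one space is reflexive.

Apply it to $L^1(P)$ and $(L^2(P),\|\cdot\|_f)$. Together with the Hahn–Banach theorem, it gives the following for every $\eta>0$. There is a bounded continuous $L^2(P)$-valued family $G_z$ on the strip, holomorphic inside, with
$$
E[\ell G_\theta]=e^{\Lambda(\theta)},\qquad\|G_{iy}\|_\infty\le1+\eta,\qquad\|G_{1+iy}\|_*\le1+\eta .
$$
The three-lines theorem gives
$$
|E[h_jG_\theta^{\otimes n}]|\le(1+\eta)^n\|h_j\|_1^{1-\theta}\|h_j\|_f^\theta .
$$
Sum over $j$ and let $\eta\downarrow0$. ∎

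**Step 1: existence and convexity of the exponent.** Multiplying feasible functions in (17) shows that
$$
K_{n+n'}(\varepsilon\varepsilon')\ge K_n(\varepsilon)K_{n'}(\varepsilon'). \tag{18}
$$
Also $\varepsilon\le K_n(\varepsilon)\le1$ for $\varepsilon\le1$. By Fekete's lemma, for each $R\ge0$ the limit
$$
\mathcal E(R)=-\lim_n n^{-1}\log K_n(e^{-nR})\in[0,R]
$$
exists, and $K_n(e^{-nR})\le e^{-n\mathcal E(R)}$ for all $n$.

The function $\mathcal E$ is nondecreasing. Rescaling $b$ shows that it is $1$-Lipschitz, and (18) shows that it is midpoint convex. It is therefore convex, with slopes in $[0,1]$. Put
$$
\mathcal E^*(\theta)=\sup_{R\ge0}\{\theta R-\mathcal E(R)\}\ge0 .
$$

**Step 2: $\Lambda=\mathcal E^*$ on $(0,1)$.** Lemma 2(a) gives $\mathcal E^*\le\Lambda$. For the converse, write $K^{(j)}=K_n(e^{-j})$ and choose $h^{(j)}$ with
$$
\|L-h^{(j)}\|_1+e^{-j}\|h^{(j)}\|_f\le2K^{(j)} .
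$$
Let $N=\lceil n\log\|\ell\|_f/(1-\theta)\rceil$, and apply Lemma 2(b) to
$$
L=h^{(0)}+\sum_{j<N}\bigl(h^{(j+1)}-h^{(j)}\bigr)+\bigl(L-h^{(N)}\bigr).
$$
The three kinds of terms are bounded as follows.

- The first contributes at most $2$, since $\|h^{(0)}\|_1\le\|h^{(0)}\|_f\le2$.
- The $j$th increment has $L^1$ norm at most $4K^{(j)}$ and $f$-norm at most $8e^jK^{(j)}$. It contributes at most $8e^{\theta j}K^{(j)}\le8e^{n\mathcal E^*(\theta)}$.
- Since $K^{(N)}\le e^{-N}\|L\|_f$, the last contributes at most $3e^{-(1-\theta)N}\|L\|_f\le3$.

Hence $e^{n\Lambda(\theta)}\le5+8Ne^{n\mathcal E^*(\theta)}$. As $N=O(n)$, this gives $\Lambda\le\mathcal E^*$.

Convex duality now yields $\mathcal E(R)=\sup_{0<\theta<1}\{\theta R-\Lambda(\theta)\}$ for $R>0$. The endpoints may be omitted because $\mathcal E^*$ is convex and finite on $(0,1)$. Lemma 1 and the continuity of $\mathcal E$ give the stated limit, which is positive when $r>D_f$.

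This step also shows that $\Lambda$ is convex. Since $0\le\Lambda(\theta)\le\theta\log\|\ell\|_f$, we obtain
$$
D_f=\lim_{\theta\downarrow0}2\Lambda(\theta)/\theta. \tag{19}
$$

**Step 3: inconsistency when $r<D_f$.** Let $\varepsilon=M^{-1/2}$, and suppose that $K_n(\varepsilon)\to0$ along a subsequence. Along it, there are functions $h$ with $\|L-h\|_1\to0$ and $\|h\|_f\le\sqrt M$. Apply Lemma 2(b) with $\theta=1/n$:
$$
e^{D_f/2}\le e^{n\Lambda(1/n)}\le\|L-h\|_1^{1-1/n}\|L-h\|_f^{1/n}+\|h\|_1^{1-1/n}\|h\|_f^{1/n}.
$$
The first term tends to zero, because $\|L-h\|_f^{1/n}$ is bounded. The second has limit superior at most $e^{r/2}$. This contradicts $r<D_f$. Thus $\liminf K_n(\varepsilon)>0$, and Lemma 1 completes the proof. ∎

### B.5. Proof of Theorem 3

Upper bounds come from explicit families in (4). For lower bounds, let $G_z(W)$ be uniformly bounded, continuous in $z$ on the closed strip, and holomorphic inside. The three-lines theorem applied to $E[\phi_zG_z]$ gives
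$$
|E_QG_\theta|\le e^{\Lambda(\theta)}\sup_y\|G_{iy}\|_\infty^{1-\theta}\ \sup_y\|G_{1+iy}\|_*^\theta. \tag{20}
$$

**Part (i).** For $f=1$, we have $[L^1,L^2]_\theta=L^s$ with equal norms, where $1/s=1-\theta/2$ (Bergh and Löfström, 1976, Theorem 5.1.1). Thus $2\Lambda(\theta)/\theta=(s-1)^{-1}\log E\ell^s$. This tends to $\mathrm{KL}$ as $\theta\downarrow0$.

**Part (ii).** Write $\ell=1+\chi\zeta$, with $\chi>0$, $E\zeta=0$ and $E\zeta^2=1$. We have $\ell-1=(\delta-1)(A-q)/(1-q+\delta q)$. By overlap, $\zeta$ stays bounded and $\chi\to0$ as $\delta\to1$. Also $\mathrm{KL}=\chi^2/2+O(\chi^3)$. Let $\alpha=\operatorname{arcosh}(1/f)$, so that $\Phi(f)=\alpha\coth\alpha$.

*Upper bound.* Uniformly for complex $\sigma$ in a bounded set,
$$
\log\|1+\chi\sigma\zeta\|_1=\tfrac12\chi^2(\operatorname{Im}\sigma)^2+O(\chi^3),\qquad
\log\|1+\chi\sigma\zeta\|_f=\frac{\chi^2|\sigma|^2}{2f}+O(\chi^3).
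$$
Define two functions, both bounded on the strip:
$$
\sigma(z)=\frac{\sinh(\alpha-\alpha z/2)}{\sinh\alpha},\qquad
U(z)=\frac{\cosh\alpha}{4\sinh^2\alpha}\{\cosh\alpha-\cosh(\alpha-\alpha z)\}.
$$
On the two edges,
$$
\tfrac12\{\operatorname{Im}\sigma(iy)\}^2=\tfrac14\coth^2\alpha\,(1-\cos\alpha y)=\operatorname{Re}U(iy),
$$
$$
\frac{|\sigma(1+iy)|^2}{2f}=\frac{\cosh\alpha\,(\cosh\alpha-\cos\alpha y)}{4\sinh^2\alpha}=\operatorname{Re}U(1+iy).
$$
Use in (4) the family
$$
\phi_z=\Bigl\{1+\chi\zeta\frac{\sigma(z)}{\sigma(\theta)}\Bigr\}\exp\Bigl\{-\chi^2\,\frac{U(z)-U(\theta)}{\sigma(\theta)^2}\Bigr\}.
$$
It gives $\Lambda(\theta)\le\chi^2U(\theta)/\sigma(\theta)^2+O(\chi^3)$, uniformly in $\theta$. Now $\sigma(0)=1$, $U(0)=0$ and $U'(0)=\Phi(f)/4$. Taking $\theta=\sqrt\chi$ yields
$$
D_f\le\tfrac12\chi^2\Phi(f)+O(\chi^{5/2}).
$$

*Lower bound.* Uniformly for complex $v$ in a bounded set,
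$$
\log\|e^{\chi v\zeta}\|_*=\tfrac12\chi^2\{\operatorname{Re}(v^2)+f|v|^2\}+O(\chi^3).
$$
Let
$$
v(z)=\coth\alpha\,\sinh(\alpha z/2),\qquad \Psi(z)=\tfrac14\coth\alpha\,\sinh(\alpha z),\qquad G_z=e^{\chi\zeta v(z)-\chi^2\Psi(z)} .
$$
Both $v$ and $\Psi$ are imaginary on the left edge, so $|G_{iy}|=1$. At $z=1+iy$,
$$
\tfrac12\{\operatorname{Re}(v^2)+f|v|^2\}=\tfrac14\cosh\alpha\,\cos\alpha y=\operatorname{Re}\Psi .
$$
Hence $\|G_{1+iy}\|_*\le e^{C\chi^3}$. Since $G_0=1$ and $E_Q\zeta=\chi$,
$$
\frac{\mathrm d}{\mathrm d\theta}\log E_QG_\theta\Big|_{\theta=0}=\chi^2\{v'(0)-\Psi'(0)\}=\tfrac14\chi^2\Phi(f).
$$
Equations (19) and (20) give $D_f\ge\frac12\chi^2\Phi(f)-2C\chi^3$. The two bounds prove (ii).

**Part (iii).** For the lower bound, use (10) and take $G_z=g_\omega/\omega$ with $\omega=f^{z/2}$. On the left edge, $|G_z|\le1$. On the right edge, $|\omega|=\sqrt f$, so $fE|G_z|^2\le1$. Moreover,
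$$
G_z=\frac\xi\omega+\frac{1-\xi^2}{1+\xi\omega},
$$
so $|EG_z|\le2$. Thus $\|G_{1+iy}\|_*^2\le5$. By (13), the right derivative of $\log E_QG_\theta$ at zero is $\frac12f^*\log(1/f)$. Equations (19) and (20) give
$$
D_f\ge f^*\log(1/f)-\log5 .
$$

For the upper bound, use (7) and take $\phi_z=\varphi_w$ with $w=f^{(z-\theta)/2}$. Let $R=f^{-\theta/2}$, with $\theta$ small enough that $R\le2$. By (8), the norm on the left edge is at most $ER^J$. On the right edge, $|w|=R\sqrt f$, and
$$
\|\varphi_w\|_f\le1+f^{-1/2}|w|\,\|2\xi+\lambda+\xi^2w\|_2\le C,
$$
with $C$ free of $f$. Hence $\Lambda(\theta)\le(1-\theta)\log ER^J+\theta\log C$. Letting $\theta\downarrow0$ gives
$$
D_f\le f^*\log(1/f)+2\log C .
$$
In the degenerate case, use instead $D_f\le2\log\|\ell\|_f=\log(1/f)+O(1)$. ∎

### B.6. Proof of Corollary 1

Choose $0<f_-<f<f_+<1$ with $|\Phi(f_\pm)/\Phi(f)-1|<\epsilon/2$. Put $r_\pm=(1\pm\epsilon)\Phi(f)\mathrm{KL}$. By Theorem 3(ii), for $\delta$ close enough to $1$,
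$$
D_{f_-}<r_+,\qquad D_{f_+}>r_-,\qquad r_+<2\min_\pm(f_\pm-f)^2 .
$$
Discarding clusters if necessary, we may assume that $r\le r_+$.

Apply Hoeffding's inequality and a union bound over the $M$ clusters. With probability tending to one, all sample sizes under independent sampling at rate $f_-$ are at most $k$. Likewise, all sample sizes at rate $f_+$ are at least $k$.

By discarding respondents at random, the fixed take therefore simulates the rate-$f_-$ design. The rate-$f_+$ design similarly simulates the fixed take. Both simulations have total variation error $o(1)$, uniformly over outcome laws. Estimators can be clipped to the bounded range of $\mu$, so Theorem 2 gives both claims. ∎

### B.7. Proof of Theorem 4

Given the first part of the sample, let $\pi$ be the law of $V$. It has $O(n^2)$ support points. Hence
$$
H:=\|\sqrt{\hat\pi}-\sqrt\pi\|_2=O_p(n/\sqrt M).
$$
Let $P'$ have $V$-marginal $\hat\pi$ and the same conditional law of $W$ given $V$ as $P$. Keep the outcome law unchanged.

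The laws of the $M'$ evaluation clusters under $P$ and $P'$ differ in total variation by at most $\sqrt{M'n}\,H=O_p(n^{-1/2})$. We may therefore analyze the estimator under $P'$.

Put $\varepsilon=M'^{-1/2}$, and let $\hat K$ be the program (5) for $(\hat\pi,\hat\ell)$. By the proof of Lemma 1, the estimator has mean absolute error at most $C\hat K_{n-1}(\varepsilon)$ about
$$
\mu'=\frac1n\sum_jE_{P'}\Bigl[\hat u(V_j)\,\Delta Y_j\prod_{l\ne j}\hat\ell(V_l)\Bigr].
$$
Since $\log M$ is of order $n$, the rate assumption and overlap imply that
$$
\|\hat\ell P'-\ell P\|_1=o_p(1/n),\qquad\|\hat uP'-uP\|_1=o_p(1).
$$
Telescoping the product measures gives $\mu'-\mu=o_p(1)$.

It remains to bound $\hat K_{n-1}(\varepsilon)$. Let $b$ be a function of the peers' $V$ values that is feasible in (17) under $\hat\pi$, extended by zero off the support. Replace $\hat\pi$ by $\pi$ in the last expression of (16). The inner conditional mean changes by at most $2\sqrt nH$. Changing the outer law alters the norm by at most a further $\sqrt nH$. Under $P$, therefore,
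$$
\|b\|_*\le\varepsilon+3\sqrt nH\le2\varepsilon
$$
with probability tending to one, simultaneously for all such $b$. The same telescoping argument as above then gives
$$
\hat K_{n-1}(\varepsilon)\le K_{n-1}(2\varepsilon)+o_p(1).
$$
The right side tends to zero by Lemma 2(a), because $n^{-1}\log M'\to r>D_f$. None of these bounds depends on the outcome law. ∎
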